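\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Agent}{\mathcal{A}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\out}{\mathrm{out}}

\title{Coherent Non Deterministic Equilibria\\ for Multi Strategic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Le Roux's existence theorem for discrete non deterministic equilibria applies to finite games where the best responses of an agent form a Cartesian product. This paper removes the product assumption: it suffices that the best responses common to any chain of opposing profiles form an acyclic complex. The extension can handle preferences over whole plays in finite multi strategic games, \textit{i.e.} deterministic concurrent games with observed moves. If the preferences satisfy two conditions, called positionality and balance, then each agent can be given a set of moves at each node so that every finite-memory strategy using only these moves is a best response to some pure strategies of the others that use only theirs. For discounted, lexicographic, mean-payoff and parity preferences this holds for strategies with arbitrary memory. The two conditions are necessary: a preorder that violates either of them has no such equilibrium in some game against one discounting opponent. Finding such an equilibrium is PPAD-hard, already for two agents with lexicographic preferences.
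\end{abstract}

\section{Introduction}

Many games have no pure Nash equilibrium. Le Roux~\cite{LR} restores existence by letting each agent keep a non-empty set of options, without probabilities, so that ordinal preferences suffice. His main result concerns non deterministic best response (ndbr) multi strategic games. There, an agent chooses a set of options at each of several indices, and her best responses to the others are also given by one set per index. An equilibrium exists provided that, along every chain of opposing profiles, these best responses have a common element. He applies this result to multi strategic games, where agents move simultaneously at the nodes of a graph. The application has two limits. First, the moves at different nodes are justified separately, and nothing is required of a strategy assembled from them. Second, a move is discarded only in favour of a strategy that does strictly better at every step, including the first. Lexicographic and limit preferences are suggested in~\cite{LR} but are not treated.

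No later strengthening of these results is known to the author. Sets of strategies that justify one another go back to Bernheim~\cite{Bernheim} and Pearce~\cite{Pearce}, and general existence results for games in strategic form are found in~\cite{Apt,DL}. They do not yield sets that are described node by node. For games on graphs, memoryless randomised equilibria exist under discounting~\cite{Fink}. Alluwaym, Main and Schewe~\cite{AMS} recently obtained them for turn-based deterministic games with reachability, safety and certain Muller objectives. In concurrent mean-payoff games, however, there may be no Nash equilibrium even with randomisation and memory~\cite{BF}. Permissive equilibria~\cite{GM} also use sets of moves, but they ask every resolution of the sets to be an equilibrium, which is impossible in matching pennies. Extreme risk-sensitive equilibria~\cite{BHT} rank a randomised profile by its best or its worst payoff.

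\subsection{Contribution}

This paper first extends Le Roux's main theorem to best responses that are not Cartesian products (Theorem~\ref{thm:ndbr}). Non-emptiness of the intersections along chains becomes acyclicity, and the two conditions coincide for products. This step is a short consequence of the Eilenberg--Montgomery theorem, in the spirit of Debreu~\cite{Debreu} and of fixed point theorems for finite posets~\cite{BMW}.

The extension is then used to remove both limits mentioned above. A profile of sets of moves is called a \emph{coherent equilibrium} if every finite-memory strategy that stays within the sets of its agent is a best response to some pure strategies of the others that stay within theirs. Theorem~\ref{thm:exist} states that every finite multi strategic game has a coherent equilibrium, provided that the preferences are \emph{positional} and \emph{balanced}. These conditions concern one agent at a time. They hold for all preferences that make turn-based zero-sum games positionally determined~\cite{GZ}, and in that case the restriction to finite memory can be dropped. The lexicographic instance already implies Le Roux's result for multi strategic games.

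Theorem~\ref{thm:converse} is the converse. With Theorem~\ref{thm:exist}, it shows that the positional balanced preorders form the largest class that contains the discounted preferences and guarantees coherent equilibria. Finally, Theorem~\ref{thm:hard} shows that finding a coherent equilibrium is PPAD-hard for lexicographic preferences. So no polynomial elimination procedure can replace the topological argument, unless all PPAD problems are solvable in polynomial time.

Several tools are borrowed. Lemma~\ref{lem:duel} adapts an induction of Gimbert and Zielonka~\cite{GZ}. Lemma~\ref{lem:safe} is close to a result of Chepoi and Maat~\cite{CM}, who proved that the winning positional strategies of a mean-payoff game form an ample set, and that non-empty ample sets span contractible complexes. The exchange of quantifiers in its proof is a form of Lawrence's lopsidedness~\cite{Lawrence}, which Maat connected with games on graphs (see~\cite{CM}). Answering a deviation with the worst available continuation is the usual device from repeated games~\cite{Abreu}.

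\subsection{Contents}

Section~\ref{sect:pfp} proves a pre-fixed point result, and Section~\ref{sect:ndbr} derives the extension of Le Roux's theorem. Section~\ref{sect:msg} defines coherent equilibria and the conditions on preferences. Section~\ref{sect:exist} proves existence. Section~\ref{sect:converse} proves that the conditions are necessary. Section~\ref{sect:complexity} deals with complexity.

\section{A Pre-Fixed Point Result for Complexes}\label{sect:pfp}

This section proves a pre-fixed point result for functions that map a Cartesian product to a family of Cartesian products.

\begin{definition}[Boxes and complexes]
Let $X=(X^i)_{i\in I}$ be a finite family of non-empty finite sets. A \emph{box} is a family $B=(B^i)_{i\in I}$ with $\emptyset\neq B^i\subseteq X^i$. Boxes are ordered by componentwise inclusion. A \emph{complex} is a set of boxes that is closed under taking smaller boxes.
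\end{definition}

Let $\Delta(B)=\prod_i\Delta(B^i)$, where $\Delta(B^i)$ is the simplex of probability distributions on $B^i$. These polytopes are the faces of $\Delta(X)$. Each $p\in\Delta(X)$ lies in the relative interior of exactly one of them, whose box is written $\supp(p)$. The \emph{realisation} of a complex $K$ is the compact polyhedron
\[|K|=\{p\in\Delta(X)\mid\supp(p)\in K\}.\]
A polyhedron is \emph{acyclic} if it is non-empty and has the rational homology of a point. A complex is acyclic if its realisation is. Non-empty polytopes are acyclic, and so are finite products of acyclic polyhedra, by the K\"unneth formula. Two classical theorems are used, in the following forms.

\begin{description}
\item[Eilenberg--Montgomery~\cite{EM}.] Let $\Phi$ map each point of a non-empty polytope to an acyclic compact subpolyhedron of that polytope. If $\Phi$ has a closed graph, then $p\in\Phi(p)$ for some $p$.
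\item[Vietoris--Begle~\cite{Begle}.] Let $f:Y\to Z$ be a continuous map between compact polyhedra, such that $f^{-1}(z)$ is an acyclic polyhedron for all $z\in Z$. Then $Y$ is acyclic if and only if $Z$ is.
\end{description}

The lemma below assumes no monotonicity. Its hypothesis only concerns chains.

\begin{lemma}\label{lem:pfp}
Let $F$ map each box to a complex. Assume that $F(B_1)\cap\dots\cap F(B_k)$ is acyclic for all $k\geq1$ and all boxes $B_1\subseteq\dots\subseteq B_k$. Then $B\in F(B)$ for some box $B$.
\end{lemma}

\begin{proof}
The barycentric subdivision of $\Delta(X)$ has one simplex for each chain of boxes. Let $C(p)$ be the chain whose simplex contains $p$ in its relative interior. The largest box of $C(p)$ is $\supp(p)$, and $C(p)\subseteq C(p')$ for all $p'$ close enough to $p$. Let
\[\Phi(p)=\Big|\bigcap_{B\in C(p)}F(B)\Big|.\]
This is an acyclic compact polyhedron, and $\Phi(p')\subseteq\Phi(p)$ for $p'$ close enough to $p$. Hence $\Phi$ has a closed graph, and $p\in\Phi(p)$ for some $p$. In particular $\supp(p)\in F(\supp(p))$.\qed
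\end{proof}

\section{Best Response Games without Product Structure}\label{sect:ndbr}

This section generalises ndbr multi strategic games and gives a sufficient condition for them to have an equilibrium. Informally, an agent now has a list of acceptable non deterministic strategies, and this list need not have a greatest element.

\begin{definition}[Generalised ndbr games]
Let $\Agent$ be a finite set of agents, let $I$ be a finite set of indices, and let the $S^i_a$ be finite sets, all non-empty. An \emph{nd strategy} of agent $a$ is a box of $(S^i_a)_{i\in I}$. The nd strategies of $a$ form the set $\Sigma_a$. Let $\Sigma=\prod_a\Sigma_a$ be the set of \emph{nd profiles}, and let $\Sigma_{-a}=\prod_{b\neq a}\Sigma_b$. A \emph{generalised ndbr game} gives a complex $BR_a(\gamma)\subseteq\Sigma_a$ for each agent $a$ and each $\gamma\in\Sigma_{-a}$. An \emph{equilibrium} is a $\sigma\in\Sigma$ such that $\sigma_a\in BR_a(\sigma_{-a})$ for all $a$.
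\end{definition}

The general existence result follows from Lemma~\ref{lem:pfp}.

\begin{theorem}\label{thm:ndbr}
Consider a generalised ndbr game and let $\sigma\in\Sigma$. Assume that for every agent $a$ and every chain $\gamma_1\subseteq\dots\subseteq\gamma_k\subseteq\sigma_{-a}$ in $\Sigma_{-a}$, with $k\geq1$, the complex
\[\{\tau\in BR_a(\gamma_1)\cap\dots\cap BR_a(\gamma_k)\mid\tau\subseteq\sigma_a\}\]
is acyclic. Then the game has an equilibrium included in $\sigma$.
\end{theorem}

\begin{proof}
The nd profiles included in $\sigma$ are the boxes of the family $(\sigma^i_a)_{(a,i)\in\Agent\times I}$. For such a box $B$, let $F(B)$ be the complex of the boxes $B'\subseteq\sigma$ such that $B'_a\in BR_a(B_{-a})$ for all $a$. The intersection of the values of $F$ along a chain is realised by a product of acyclic polyhedra, one per agent. So Lemma~\ref{lem:pfp} yields $B\in F(B)$, which is an equilibrium.\qed
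\end{proof}

The games of~\cite{LR} are those where each $BR_a(\gamma)$ consists of all the boxes included in one box. In that case the displayed complex is either empty or realised by a polytope. Acyclicity then means non-emptiness, and Theorem~\ref{thm:ndbr} becomes the main existence result of~\cite{LR}. (Finiteness is implicit there, through a well-foundedness assumption.)

Beyond products, non-emptiness does not suffice. Let agent $a$ choose two bits and let agent $b$ choose one. Agent $b$ accepts the negations of the first bits that $a$ allows. If $b$ allows only the bit $j$, then $a$ accepts only $jj$. If $b$ allows both bits, let $a$ accept only $00$ and $11$. All intersections along chains are non-empty, but there is no equilibrium. If instead $a$ accepts all the boxes inside $\{00,01,11\}$ when $b$ allows both bits, these boxes form a path and Theorem~\ref{thm:ndbr} applies.

\section{Coherent Equilibria for Multi Strategic Games}\label{sect:msg}

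This section defines coherent equilibria and the two conditions on preferences. Then it compares these equilibria with those of~\cite{LR} and gives an example.

\subsection{Games and Equilibria}

\begin{definition}[Multi strategic games]
A finite multi strategic game has a finite set $\Agent$ of agents, a finite set $V$ of nodes, and a finite set $S^n_a$ of \emph{moves} for each agent $a$ and node $n$, all non-empty. At each node, a function $P^n$ maps $S^n=\prod_aS^n_a$ to $Oc\times V$, where $Oc$ is a set of outcomes. Each agent $a$ has a \emph{preference}, \textit{i.e.} a preorder $\preceq_a$ on $Oc^\omega$.
\end{definition}

The game is seen as a graph. The edges leaving $n$ are the elements of $S^n$, and $P^n$ gives their labels and targets. From the viewpoint of agent $a$, an edge is a pair $(c,\alpha)$ with $c\in S^n_{-a}=\prod_{b\neq a}S^n_b$ and $\alpha\in S^n_a$.

A \emph{history} is a finite path, possibly reduced to a single node. A \emph{strategy} of $a$ maps each history ending at $n$ to a move in $S^n_a$. It is \emph{positional} if it depends only on $n$, and \emph{finite-memory} if it is computed by a finite automaton reading the history. A \emph{conjecture} of $a$ consists of one strategy for each other agent. For a history $h$, a strategy $f$ and a conjecture $g$, let $\out(h,f,g)$ be the label of the infinite path that begins with $h$ and continues according to $f$ and $g$. The strategy $f$ is a \emph{best response} to $g$ if
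\[\out(h,f',g)\preceq_a\out(h,f,g)\]
for all strategies $f'$ and all histories $h$ along which $a$ has played according to $f$. This includes the histories reduced to a node, so $f$ must be optimal from every node.

Nd profiles are as in Section~\ref{sect:ndbr}, with $I=V$. A strategy \emph{conforms} to $\sigma_a$ if its move belongs to $\sigma^n_a$ after every history ending at $n$, for all $n$. A conjecture conforms to $\sigma_{-a}$ if each of its components conforms.

\begin{definition}[Coherent equilibrium]
An nd profile $\sigma$ is a \emph{coherent equilibrium} if, for every agent $a$, every finite-memory strategy conforming to $\sigma_a$ is a best response to some conjecture conforming to $\sigma_{-a}$. It is \emph{fully coherent} if this holds for every strategy conforming to $\sigma_a$.
\end{definition}

A coherent equilibrium made of singletons is a pure Nash equilibrium from every node. In general it is a recommendation that each agent may resolve as she wishes, using finite memory, without coordinating her choices at different nodes.

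\subsection{Preferences}

Let $\preceq$ be a preorder on $Oc^\omega$. Write $w\leq w'$ if $xw\preceq xw'$ for all finite words $x$, and write $w<w'$ if moreover $w'\not\leq w$. The relation $\leq$ is a preorder included in $\preceq$. It is \emph{monotone}: $w\leq w'$ implies $xw\leq xw'$.

Below, graphs are finite and have no dead end, and they may have loops and parallel edges. A \emph{choice} selects one outgoing edge per vertex. A \emph{lasso} is an ultimately periodic infinite path.

\begin{definition}[Positional and balanced preferences]
The preference $\preceq$ is \emph{positional} if every graph with edges labelled by outcomes has an optimal choice. This means that from every vertex, the path given by the choice has a label at least as good as that of any other infinite path. The preference is \emph{bipositional} if it and its inverse are both positional. It is \emph{balanced} if the following hold for all non-empty finite words $u,v$ and all ultimately periodic words $w$.
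\begin{align}
u^\omega\leq(uv)^\omega\quad&\text{or}\quad v^\omega\leq(uv)^\omega,\tag{B1}\\
u^\omega\leq uw\quad&\text{or}\quad w\leq uw.\tag{B2}
\end{align}
\end{definition}

Informally, balance says that combining two behaviours is never worse than both of them. Positionality gives the opposite inequalities, as stated below.

\begin{lemma}\label{lem:pos}
Let $\preceq$ be positional. Then $\leq$ is positional, and it is total on ultimately periodic words. Moreover, for $u,v,w$ as above,
\[(uv)^\omega\leq\max(u^\omega,v^\omega)\qquad\text{and}\qquad uw\leq\max(u^\omega,w).\]
In particular, bipositional preferences are balanced.
\end{lemma}

\begin{proof}
Assume that no choice in some graph is optimal for $\leq$. Each of the finitely many choices fails at some vertex $y$ because of some prefix $x$. For each such pair, add a fresh path labelled $x$ that leads to $y$. The new graph has no optimal choice for $\preceq$, which is a contradiction.

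Totality follows by considering a vertex with two disjoint outgoing lassos. The first inequality follows by considering a vertex with two cycles labelled $u$ and $v$. For the second, use a cycle labelled $u$ and a lasso labelled $w$. Applied to the inverse preference, these inequalities are (B1) and (B2).\qed
\end{proof}

The bipositional total preorders are exactly those for which both players have optimal positional strategies in all finite turn-based zero-sum games~\cite{GZ}. They include mean-payoff~\cite{EMy}, parity~\cite{Zielonka}, reachability and safety preferences. They also include the \emph{discounted} preferences~\cite{Shapley}. In this paper, such a preference gives each outcome $o$ a reward $r(o)$ and a factor $0<d(o)<1$, both ranging over finite sets, and it ranks $o_0o_1\dots$ by $\sum_t r(o_t)\,d(o_0)\cdots d(o_{t-1})$. The lexicographic extension of a linear order on finitely many outcomes is a discounted preference with a small constant factor.

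\subsection{Comparison and Example}\label{subsect:comp}

In~\cite{LR}, each agent has a strict partial order on outcomes. Fix $\sigma_{-a}$. Say that a positional strategy $s'$ \emph{beats} a positional strategy $s$ at $n$ if, in plays from $n$ and for every $k$, each $k$th outcome that is possible under $s'$ is strictly better than each $k$th outcome that is possible under $s$. The profile $\sigma$ is an equilibrium in the sense of~\cite{LR} if each move in $\sigma^n_a$ is played at $n$ by some strategy that is unbeaten at $n$.

Extend each partial order to a linear order on the outcomes that occur, and compare sequences lexicographically. A positional best response to a conforming conjecture is unbeaten at every node, since a strategy beating it would get a better first outcome against that conjecture. So a coherent equilibrium is an equilibrium in the sense of~\cite{LR}. The converse fails even with one agent. If two moves have the same outcome and lead to a good and to a bad absorbing node, then the bad move is unbeaten.

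The following game is due to Solan and Vieille~\cite{SV}. Agents $a$ and $b$ alternate, each at her own node, and may pass or quit. The payoffs are $(-1,2)$ if $a$ quits, $(-2,1)$ if $b$ quits, and $(0,0)$ if nobody ever does. These are mean payoffs, if quitting leads to an absorbing node. If $a$ only quits then $b$ must pass, and then $a$ must pass. If $a$ only passes then $b$ must quit, and then $a$ must quit. So a coherent equilibrium allows $a$ both moves, and this requires that it allow $b$ both moves. By Theorem~\ref{thm:exist} below, this profile is indeed fully coherent.

In this example, quitting at once is weakly dominated for $b$ by passing once and then quitting. So Theorem~\ref{thm:exist} cannot also require all conforming strategies to be weakly undominated.

\section{Coherent Equilibrium Existence}\label{sect:exist}

This section proves existence. The idea is to let each agent choose, together with each move, the opposing moves that justify it. The acceptable ways of doing so form an acyclic complex, so Theorem~\ref{thm:ndbr} applies. In the first two subsections, $\preceq$ is a fixed positional and balanced preference.

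\subsection{Duels}

A \emph{duel} is a graph whose vertices are shared between two players, Max and Min. Each edge is labelled by an outcome or by the empty word, and no cycle has an empty label. The owner of the current vertex picks the next edge. The lemma below says that duels are positionally determined as far as lassos are concerned.

\begin{lemma}\label{lem:duel}
In every duel there are positional strategies $\rho$ for Max and $\kappa$ for Min, and ultimately periodic words $\val(y)$, such that for every vertex $y$:
\begin{itemize}
\item every lasso from $y$ consistent with $\rho$ has a label $\geq\val(y)$;
\item every lasso from $y$ consistent with $\kappa$ has a label $\leq\val(y)$.
\end{itemize}
\end{lemma}

Such strategies are called \emph{optimal}. The label of their joint play from $y$ is equivalent to $\val(y)$.

\begin{proof}
By Lemma~\ref{lem:pos} and balance, $\leq$ is total on ultimately periodic words, $(uv)^\omega$ lies between $u^\omega$ and $v^\omega$, and $uw$ lies between $u^\omega$ and $w$. Only these properties and monotonicity are used, and they are symmetric in Max and Min. By induction on $k$ they give the following, for ultimately periodic $w$ and $m$.
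\begin{equation}\label{eq:mix}
\begin{array}{l}
\text{If }u_1^\omega,\dots,u_k^\omega\leq m\text{, then }(u_1\cdots u_k)^\omega\leq m.\\
\text{If moreover }w\leq m\text{, then }u_1\cdots u_kw\leq m.
\end{array}
\end{equation}

Proceed by induction on the number of edges. If every vertex has a single outgoing edge, the claim is clear. Assume that Max has a vertex $z$ with several outgoing edges, and split these into two non-empty sets $E_1$ and $E_2$. Let $D_i$ be the duel that keeps only $E_i$ at $z$, and let $\rho_i,\kappa_i,\val_i$ be given by the induction hypothesis. Number the sets so that $\val_2(z)\leq\val_1(z)$. A lasso from $y$ consistent with $\rho_1$ stays in $D_1$, so its label is $\geq\val_1(y)$.

Let $\tilde\kappa$ follow $\kappa_i$ when the last edge taken at $z$ was in $E_i$, and follow $\kappa_1$ before any such edge is taken. Let $\pi$ be a lasso from $y$ consistent with $\tilde\kappa$. The claim is that its label is $\leq\val_1(y)$. This is clear if $\pi$ avoids $z$. Otherwise, cut $\pi$ at its visits to $z$, and let $x$ be the label of the part before the first visit. Each piece from $z$ to $z$ is a cycle of some $D_i$ consistent with $\kappa_i$, so its label $u$ satisfies $u^\omega\leq\val_i(z)\leq\val_1(z)$. If there is a last visit, then the remaining piece is a lasso with a label $\leq\val_1(z)$, for the same reason. If not, the sequence of pieces is ultimately periodic. In both cases, \eqref{eq:mix} and monotonicity show that the label of $\pi$ is $\leq x\,\val_1(z)$. This word is equivalent to the label of a lasso of $D_1$ from $y$ consistent with $\kappa_1$. So it is $\leq\val_1(y)$, as claimed.

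If Min has no vertex with several outgoing edges, then $\tilde\kappa$ is positional and the proof is complete. The case where Max has no such vertex is symmetric. If both players have one, the symmetric argument yields a positional $\kappa'$, a finite-memory $\tilde\rho$ and words $\val'(y)$, such that the lassos from $y$ consistent with $\kappa'$ are $\leq\val'(y)$ and those consistent with $\tilde\rho$ are $\geq\val'(y)$. Two finite-memory strategies produce a lasso. Playing $\rho_1$ against $\kappa'$ gives $\val_1(y)\leq\val'(y)$, and playing $\tilde\rho$ against $\tilde\kappa$ gives $\val'(y)\leq\val_1(y)$. So $\rho_1$, $\kappa'$ and $\val_1$ are as required.\qed
\end{proof}

Now let $y_1,\dots,y_r$ be the vertices of Max in a duel, and let $\theta(y_1),\dots,\theta(y_r)$ be ultimately periodic words. Consider a box $R=(R^1,\dots,R^r)$, where $R^j$ is a set of edges leaving $y_j$. Call $R$ \emph{safe} if, for all $j$, every lasso from $y_j$ that uses only edges of $R$ at the vertices of Max has a label $\geq\theta(y_j)$. The safe boxes form a complex, whose shape is described below.

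\begin{lemma}\label{lem:safe}
If $\theta(y_j)\leq\val(y_j)$ for all $j$, then the complex of safe boxes is acyclic.
\end{lemma}

\begin{proof}
For $0\leq k\leq r$, let $L_k$ be the complex of the boxes $(R^{k+1},\dots,R^r)$ that can be completed into a safe box. The missing components can always be taken to be singletons. The complex $L_0$ is the one under study. It is non-empty because an optimal strategy of Max is safe, so $|L_r|$ is a point. Forgetting a coordinate maps $|L_{k-1}|$ onto $|L_k|$. By the Vietoris--Begle theorem, it suffices to show that the fibres of this map are simplices.

Take a point of $|L_k|$ with support $R$. Let $E$ be the non-empty set of the edges $e$ leaving $y_k$ such that $(\{e\},R)\in L_{k-1}$. The fibre over the point is included in $\Delta(E)$, and it equals $\Delta(E)$ if $(E,R)\in L_{k-1}$.

To prove this membership, build a new duel by handing $y_k,\dots,y_r$ over to Min, keeping only the edges of $E$ and $R$ at these vertices. Let $\rho,\kappa,\val'$ be given by Lemma~\ref{lem:duel} for the new duel, and let $e\in E$ be the edge that $\kappa$ picks at $y_k$. Some edges leaving $y_1,\dots,y_{k-1}$ complete $(\{e\},R)$ into a safe box. They form a positional strategy of Max in the new duel. Its play against $\kappa$ from any $y_j$ stays in that safe box, so the label of this play is $\geq\theta(y_j)$. This label is also $\leq\val'(y_j)$. Hence $\theta(y_j)\leq\val'(y_j)$ for all $1\leq j\leq r$, so $\rho$ completes $(E,R)$ into a safe box.\qed
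\end{proof}

\subsection{Credible Subgraphs}

Fix a finite multi strategic game and an agent $a$ whose preference is $\preceq$. Let $\gamma$ be a box of $(S^n_{-a})_{n\in V}$. The duel $D(\gamma)$ lets the opponents move first, within $\gamma$. Its vertices are the nodes $n$, owned by Min, and the pairs $(n,c)$ with $c\in\gamma^n$, owned by Max. An edge with empty label leads from $n$ to each $(n,c)$. For each $\alpha\in S^n_a$ an edge leaves $(n,c)$, with the label and the target given by $P^n(c,\alpha)$. The values of this duel are written $\val_\gamma$.

More options for the opponents can only lower the values:
\begin{equation}\label{eq:mono}
\gamma\subseteq\delta\ \text{ and }\ c\in\gamma^n\quad\Rightarrow\quad\val_\delta(n,c)\leq\val_\gamma(n,c).
\end{equation}
Indeed, let an optimal strategy of Max in $D(\delta)$ play from $(n,c)$ against an optimal strategy of Min in $D(\gamma)$. The play is a lasso of both duels, so its label is $\geq\val_\delta(n,c)$ and $\leq\val_\gamma(n,c)$.

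A box $T$ of $(S^n)_{n\in V}$ is a subgraph of the game without dead end. Informally, $T$ is credible if following it is always as good for $a$ as what she could secure by leaving it.

\begin{definition}[Credible subgraphs]
The box $T$ is \emph{credible against} $\gamma$ if, for every node $n$ and every edge $(c,\alpha)\in T^n$, one has $c\in\gamma^n$ and every lasso of $T$ that starts with this edge has a label $\geq\val_\gamma(n,c)$. These boxes form a complex, written $K_a(\gamma)$.
\end{definition}

The next lemma provides the hypothesis of Theorem~\ref{thm:ndbr}.

\begin{lemma}\label{lem:credible}
The complex $K_a(\gamma)$ is acyclic, and $\gamma\subseteq\delta$ implies $K_a(\gamma)\subseteq K_a(\delta)$.
\end{lemma}

\begin{proof}
The inclusion follows from~\eqref{eq:mono}. A point $p$ of $|K_a(\gamma)|$ gives at each node a distribution on pairs $(c,\alpha)$. Taking the marginals on $c$ defines a continuous map from $|K_a(\gamma)|$ to the polytope $\Delta(\gamma)$. By the Vietoris--Begle theorem, it suffices to show that its fibres are acyclic.

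Let $q\in\Delta(\gamma)$ and let $\gamma'=\supp(q)$. A point $p$ with marginals $q$ is described by the conditional distributions of $\alpha$ given $(n,c)$, for $c\in\gamma'^n$. This description is an affine bijection between such points and the families of distributions on the edges leaving the vertices of Max in $D(\gamma')$. Let $R$ be the support of the family that describes $p$. The lassos of $\supp(p)$ that start at $n$ with an edge of the form $(c,\alpha)$ correspond to the lassos of $D(\gamma')$ from $(n,c)$ that use only edges of $R$ at the vertices of Max. So $\supp(p)$ is credible against $\gamma$ if and only if $R$ is safe in $D(\gamma')$ for the thresholds $\theta(n,c)=\val_\gamma(n,c)$. By~\eqref{eq:mono}, these thresholds are $\leq\val_{\gamma'}(n,c)$. Hence the fibre over $q$ is acyclic by Lemma~\ref{lem:safe}.\qed
\end{proof}

\subsection{The Equilibrium}

Existence is now obtained from a generalised ndbr game where each agent chooses a subgraph.

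\begin{theorem}\label{thm:exist}
Every finite multi strategic game whose preferences are positional and balanced has a coherent equilibrium. If the preferences are bipositional, it has a fully coherent equilibrium.
\end{theorem}

\begin{proof}
Define a generalised ndbr game with index set $V$, where every agent has the set of options $S^n$ at index $n$. An nd strategy of $b$ is then a subgraph $T_b$. Let $\sigma^n_b$ be the set of the moves of $b$ that occur in the edges of $T^n_b$. Let
\[BR_a(T_{-a})=K_a(\gamma),\qquad\text{where }\gamma^n=\prod_{b\neq a}\sigma^n_b.\]
By Lemma~\ref{lem:credible}, these complexes increase along any chain, so their intersection is the first one, which is acyclic. Theorem~\ref{thm:ndbr}, applied to the largest nd profile, yields an equilibrium $(T_a)_{a\in\Agent}$. It remains to show that the associated $\sigma$ is coherent.

Fix an agent $a$, and let $\gamma$ be as above, so that $T_a$ is credible against $\gamma$. Let $\kappa$ be an optimal strategy of Min in $D(\gamma)$, seen as a function that picks $\kappa(n)\in\gamma^n$ at each node. For each $\alpha\in\sigma^n_a$, pick $c(n,\alpha)$ such that $(c(n,\alpha),\alpha)\in T^n_a$. Let $f$ be a strategy conforming to $\sigma_a$. For a history $h$ ending at $n$, let
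\[g(h)=\begin{cases}c(n,f(h))&\text{if $a$ has played according to $f$ along $h$,}\\ \kappa(n)&\text{otherwise.}\end{cases}\]
Both values lie in $\gamma^n$, so $g$ is a conjecture conforming to $\sigma_{-a}$.

Let $h$ be a history along which $a$ has played according to $f$, and let $f'$ be any strategy. Assume that the continuations of $h$ by $(f,g)$ and by $(f',g)$ differ, since otherwise there is nothing to prove. Let $h'$ be their last common history. It ends at some node $n$, where the opponents play $c=g(h')$ in both cases. Let $w$ and $w'$ be the labels of the two paths after $h'$, under $f$ and $f'$ respectively. It suffices to show that
\[w'\leq\val_\gamma(n,c)\leq w,\]
because the definition of $\leq$ then gives $\out(h,f',g)\preceq_a\out(h,f,g)$.

Under $f'$, the path takes an edge $(c,f'(h'))$ with some label $o$, and from then on the opponents follow $\kappa$. Apply Lemma~\ref{lem:pos} to the graph where the opponents' moves are fixed by $\kappa$. It gives $w'\leq ow''$, where $w''$ labels a lasso of that graph from the target of this edge. The word $ow''$ labels a lasso of $D(\gamma)$ from $(n,c)$ consistent with $\kappa$. So $w'\leq\val_\gamma(n,c)$.

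Under $f$, the path stays in $T_a$ and starts with the edge $(c,f(h'))$. If $f$ is finite-memory, then the current node and memory state determine the next edge and memory state, so the path is a lasso. Credibility gives $\val_\gamma(n,c)\leq w$. This proves coherence.

Finally, let $f$ be arbitrary and let $\preceq_a$ be bipositional. Apply Lemma~\ref{lem:pos} to the inverse preference and to the graph $T_a$. It shows that the part of the path after its first edge can be replaced with a lasso of $T_a$ without increasing the label. So $\val_\gamma(n,c)\leq w$ still holds.\qed
\end{proof}

The agents may have preferences of different kinds. The theorem also applies to $\omega$-regular winning conditions after taking the product of the game with one deterministic parity automaton per agent. The allowed moves then depend on the node and on the states of these automata.

\section{Necessity of the Conditions}\label{sect:converse}

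This section shows that the assumptions of Theorem~\ref{thm:exist} for coherent equilibria cannot be weakened, even for one agent. Outcomes are now pairs, and each of two agents looks only at her own component.

\begin{theorem}\label{thm:converse}
Let $\preceq$ be a preorder on $Oc^\omega$ that is not positional or not balanced. There is a finite game with two agents and no coherent equilibrium, where agent $a$ has the preference $\preceq$ and agent $b$ has a discounted preference.
\end{theorem}

\begin{proof}
Only positional strategies will be tested for being best responses. If $\preceq$ is not positional, take a graph without optimal choice and let $a$ make all the moves. In a coherent equilibrium, any conforming positional strategy would be an optimal choice. So assume that $\preceq$ is positional, and recall Lemma~\ref{lem:pos}.

Two conventions are used. First, a move may spell a non-empty word for $a$, and carry a reward $r$ and a factor $d$ for $b$. If the word has length $\ell$, the move stands for a path of $\ell$ edges through nodes without choice. The first edge has reward $r$, the others have reward $0$, and each has factor $d^{1/\ell}$. A move that \emph{ends the game} with an ultimately periodic word stands for a lasso without choice, whose only reward is on its first edge.

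Second, each game below uses finitely many inequalities $w<w'$. For each of them there is a prefix $x$ such that $xw'\not\preceq xw$. Add to every node an incoming path without choice that spells $x$. Now suppose that, from some node and against all conforming conjectures, one positional strategy of $a$ yields $w$ and another yields $w'$. Then the first is not a best response to any conforming conjecture.

\medskip\noindent\emph{Failure of (B2).} Assume that $uw<u^\omega$ and $uw<w$. Then $w<u^\omega$, since $u^\omega\leq w$ would give $u^\omega\leq uw$ by monotonicity. The game has two nodes. At each of them, simultaneously, $a$ plays \emph{stop} or \emph{go} and $b$ plays \emph{open} or \emph{shut}.
\begin{itemize}
\item \emph{stop} ends the game with $w$. The reward is $1$ with \emph{open} and $0$ with \emph{shut}.
\item (\emph{go}, \emph{shut}) ends the game with $uw$ and reward $1$.
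\item (\emph{go}, \emph{open}) spells $u$ and leads to the other node, with reward $0$ and factor $1/2$.
\end{itemize}
Let $\sigma$ be coherent. The strategy that goes at one node and stops at the other yields $uw$ from the first node, whereas stopping yields $w$. So it does not conform to $\sigma_a$. Hence $\sigma_a$ allows only \emph{stop} at both nodes, or only \emph{go} at both nodes. In the first case $\sigma_b$ allows only \emph{open}, and $a$ gets $w$ where she could get $u^\omega$. In the second case $\sigma_b$ allows only \emph{shut}, and $a$ gets $uw$ where she could get $w$. Both cases contradict coherence.

\medskip\noindent\emph{Failure of (B1).} Assume that (B2) holds and that $z=(uv)^\omega<m$, where $m=\min(u^\omega,v^\omega)$. Then $z'=(vu)^\omega<m$ too, since otherwise (B2) would give $z=uz'\geq m$. Moreover
\[u(vvuu)^\omega=(uvvu)^\omega\leq\max(z,z')<m,\]
so $(vvuu)^\omega<m$ by (B2) again. Replacing $(u,v)$ with $(vv,uu)$ if needed, one may thus assume that $u=u_1u_2$ and $v=v_1v_2$ with four non-empty words. The inequalities $z<m$ and $z'<m$ still hold. Consider the following turn-based game.
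\[\begin{array}{c@{\quad}c@{\quad}c@{\quad}|@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\text{node}&\text{owner}&\text{move}&\text{word}&\text{target}&\text{reward}&\text{factor}\\\hline
1&a&\text{red}&u_1&X&16&1/2\\
1&a&\text{blue}&v&2&0&1/2\\
2&a&\text{red}&u&1&0&1/4\\
2&a&\text{blue}&v_1&Y&0&1/2\\
X&b&\text{pass}&u_2&2&0&1/2\\
X&b&\text{divert}&u_2v_1&Y&-1&1/2\\
Y&b&\text{pass}&v_2&1&-1&1/2\\
Y&b&\text{stop}&v_2z&\text{end}&0&
\end{array}\]
Let $\sigma$ be coherent. From $X$, the strategy (divert, stop) gives $b$ the payoff $-1$, whereas (pass, stop) gives at least $0$ whatever $a$ does. Therefore
\begin{equation}\label{eq:L}
\sigma^X_b=\{\text{pass}\}\quad\text{or}\quad\sigma^Y_b=\{\text{pass}\}.
\end{equation}
In the first case, always playing red secures $u^\omega$ from nodes $1$ and $2$. In the second case, always playing blue secures $v^\omega$ from these nodes. On the other hand, whatever $b$ does, playing red at $1$ and blue at $2$ yields $z$ from node $1$, and playing blue at $1$ and red at $2$ yields $z$ from node $2$. Since $z<m$, neither of these two strategies conforms to $\sigma_a$. Hence $\sigma_a$ allows only blue at both nodes, or only red at both nodes.

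Assume that it allows only blue. From $Y$, passing gives $b$ a negative payoff and stopping gives $0$. So $\sigma^Y_b=\{\text{stop}\}$, and $\sigma^X_b=\{\text{pass}\}$ by~\eqref{eq:L}. From node $2$, agent $a$ then gets $vz=z'$ where she could get $u^\omega$. This contradicts coherence.

Assume that it allows only red. Let $W\geq16$ be the best payoff of $b$ from node $1$ against this strategy. From $X$, passing gives at most $W/8$. Diverting, passing at $Y$ and then playing optimally gives $W/4-3/2>W/8$. So $\sigma^X_b=\{\text{divert}\}$, and $\sigma^Y_b=\{\text{pass}\}$ by~\eqref{eq:L}. From node $1$, agent $a$ then gets $z$ where she could get $v^\omega$. This again contradicts coherence.\qed
\end{proof}

\section{Complexity}\label{sect:complexity}

This section shows that coherence has a computational price. Then it shows that the price comes from combining the moves at different nodes.

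The reduction is from \textsc{Pure-Circuit}, which is PPAD-complete~\cite[Theorem~2.1]{DFHM}. (Hansen and Nie~\cite{HN} use the same problem for stationary randomised equilibria.) An instance is a set of wires and gates, where each wire is the output of exactly one gate. A solution gives each wire a value in $\{0,1,\bot\}$, subject to the following.
\begin{itemize}
\item A NOR gate has inputs $x,x'$ and output $y$. If both inputs are $0$ then $y$ is $1$. If some input is $1$ then $y$ is $0$.
\item A PURIFY gate has input $x$ and outputs $y,y'$. The outputs are not both $\bot$. If $x$ is $0$ or $1$, then both outputs equal $x$.
\end{itemize}

\begin{theorem}\label{thm:hard}
Finding a coherent equilibrium is PPAD-hard, even in turn-based games with two agents who receive digits in $\{0,1,2,3\}$ and compare their sequences of digits lexicographically.
\end{theorem}

\begin{proof}
For each wire $x$, create a node $x$ owned by $a$ and a node $\hat x$ owned by $b$. Each move at these nodes carries a bit $j$. It gives the digit $0$ to its owner and the digit $3j$ to the other agent. Two more nodes $A$ and $B$ start lassos without choice, which give both agents $111\dots$ and $0222\dots$ respectively. The moves are as follows.
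\begin{itemize}
\item At $\hat x$, bit $0$ leads to $A$ and bit $1$ leads to $x$.
\item At the output $y$ of a NOR gate, bit $1$ leads to $A$, and two moves with bit $0$ lead to $\hat x$ and $\hat x'$.
\item At the output $y'$ of a PURIFY gate, bit $0$ leads to $A$ and bit $1$ leads to $\hat x$. At its output $y$, bit $0$ leads to $B$ and bit $1$ leads to $y'$.
\end{itemize}
Let $\sigma$ be coherent. Give a node the value $j$ if all its allowed moves carry the bit $j$, and the value $\bot$ if both bits occur.

From $\hat x$, bit $0$ gives $b$ a sequence starting with $01$. Bit $1$ gives a sequence starting with $00$ if $x$ has value $0$, and with $03$ if $x$ has value $1$. So $\hat x$ has the value of $x$ whenever this value is not $\bot$.

Consider a NOR gate. From $y$, bit $1$ gives $a$ the prefix $01$. If both inputs are $0$, the other moves give $00$, so $y$ has value $1$. If some input is $1$, one of the other moves gives $03$, so $y$ has value $0$.

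Consider a PURIFY gate. As above, $y'$ has the value of $x$ whenever this value is not $\bot$. From $y$, bit $0$ gives the prefix $002$. Bit $1$ followed by bit $0$ gives $001$. Bit $1$ followed by bit $1$ gives $000$ if $x$ has value $0$, and $003$ if $x$ has value $1$. So $y$ also has the value of $x$ whenever this value is not $\bot$. Finally, a positional strategy with bit $1$ at $y$ and bit $0$ at $y'$ is never a best response, since $001$ is worse than $002$. So $y$ and $y'$ do not both have value $\bot$. The values thus solve the instance.\qed
\end{proof}

Call $\sigma$ \emph{node-wise justified} if each move in each $\sigma^n_a$ is played at $n$ by some positional strategy that conforms to $\sigma_a$ and is a best response to a positional conjecture conforming to $\sigma_{-a}$. Such profiles are found by iterating best responses, a method that is also used for strategic games in~\cite{WKBJ}. Let $N=\sum_{a,n}|S^n_a|$.

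\begin{proposition}\label{prop:nodewise}
In a finite multi strategic game with positional preferences, a node-wise justified profile can be found with $N^2$ evaluations of the functions $P^n$ and $N|\Agent|$ computations of a $\leq$-optimal choice in a graph with at most $N$ edges.
\end{proposition}

\begin{proof}
Start from any profile $s^0$ of positional strategies. For $t<N$, let $s^{t+1}_a$ be a $\leq$-optimal choice for $a$ in the graph where the other moves are fixed by $s^t_{-a}$. It exists by Lemma~\ref{lem:pos}, and it is a best response to $s^t_{-a}$. Each round takes $N$ evaluations. For each triple (agent, node, move) that occurs in $s^0,\dots,s^N$, mark the last index where it occurs. At most $N$ indices are marked, so some index $t$ is not. Let $\sigma$ allow the moves that occur in $s^t,\dots,s^N$. Each of them occurs in some $s^j$ with $j>t$. The strategy $s^j_a$ is a best response to $s^{j-1}_{-a}$, and both conform to $\sigma$.\qed
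\end{proof}

For lexicographic preferences, optimal choices are computed in polynomial time by linear programming, as for any discounted one-player game with a constant rational factor. By the argument of Subsection~\ref{subsect:comp}, the resulting profile is an equilibrium in the sense of~\cite{LR}. Given access to the $P^n$, such an equilibrium is therefore found in time polynomial in $N$, although the number of positional profiles may be exponential in $N$.

\section{Conclusion}

The existence of discrete non deterministic equilibria in finite games does not require best responses to be Cartesian products: acyclic intersections along chains are enough. For finite multi strategic games, this yields sets of moves all of whose finite-memory resolutions are best responses with respect to whole plays. Among preorders, and in the presence of a discounting opponent, this guarantee holds exactly for the positional balanced preferences. For bipositional preferences it covers resolutions with arbitrary memory. The equilibria remain discrete, static and ordinal, but finding them is PPAD-hard. Infinite graphs, random transitions and unobserved moves are not treated here.

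\end{document}
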